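# Learning Nearest-Neighbor Maps with a Single Greedy Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the reconstruction of a hidden $n$-point subset of a compact domain from adaptive nearest-neighbor queries. Black and So showed that in a normed space with kissing number $\kappa$, this can always be done with $2n\kappa$ queries in $2n$ rounds, and that $\lfloor n/2\rfloor(\kappa-1)$ queries are sometimes necessary. We give a simpler proof of their theorem. The upper bound comes from one farthest-first rule and one chain of inequalities, without Voronoi cells or a covering lemma. The lower bound hides a single point, so it needs no direct-sum argument. The same proofs sharpen the two query bounds to $n(\kappa+1)$ and $(n-1)\kappa-1$.

## 1 Introduction

We consider the problem of *recovering a finite point set from its nearest-neighbor oracle*. A learner is given a compact domain $K$ in a normed space $(\mathbb R^d,\|\cdot\|)$, $d\ge1$, and must identify a hidden set $H\subseteq K$ of $n$ points. A query $q\in K$ receives an answer
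$$\mathsf{NN}_H(q)\in\operatorname*{arg\,min}_{h\in H}\|q-h\|,$$
with ties broken adversarially. Queries are submitted in *rounds*, and the queries of a round may depend only on answers from earlier rounds. Queries and rounds are counted in the worst case.

Prabhu and Woodruff [PW24] posed this problem for the hypercube and the Euclidean sphere, and Black, Roy and Soriano [BRS26] recently obtained a quasipolynomial bound for the hypercube. Black and So [BS26] determined the query complexity over arbitrary compact domains, up to a constant factor. Their theorem is the subject of this note.

### 1.1 Main Results

**The minimax theorem.** The answer depends on the norm through one parameter.

**Definition 1.1** (Kissing number). The *kissing number* $\kappa$ of $\|\cdot\|$ is the largest size of a set of unit vectors whose pairwise distances are all at least $1$.

**Theorem 1.2** (Black–So [BS26, Theorem 1.2]). *Fix a norm with kissing number $\kappa$, and let $n\ge2$.*

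- *Some deterministic algorithm, which is not told $n$, recovers every $n$-point subset of every compact domain with at most $2n\kappa$ queries in at most $2n$ rounds.*
- *On some compact domain, every randomized algorithm that exactly recovers all $n$-point subsets needs at least $\lfloor n/2\rfloor(\kappa-1)$ queries.*

We prove the following sharper form, which takes no extra work.

**Theorem 1.3** (Sharper form). *Fix a norm with kissing number $\kappa$, and let $n\ge2$.*

1. *For each integer $b\ge1$, some deterministic algorithm, which is not told $n$, recovers every $n$-point subset of every compact domain in at most $n+\lceil n\kappa/b\rceil$ rounds of at most $b$ queries each.*
2. *On some finite domain, every randomized algorithm that recovers each $n$-point subset with probability at least $\delta$ needs at least $\delta(n-1)\kappa-1$ queries.*

Theorem 1.2 follows by taking $b=\kappa$ and $\delta=1$, since
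$$(n-1)\kappa-1\ \ge\ (n-1)(\kappa-1)\ \ge\ \lfloor n/2\rfloor(\kappa-1).$$
Taking $b=1$ gives an algorithm that makes at most $n(\kappa+1)$ queries and does not use the value of $\kappa$. Taking $\delta$ constant gives the bounded-error $\Omega(n\kappa)$ lower bound of [BS26, Theorem 2.3].

**What is simplified.** The algorithm of [BS26] has two layers. The outer layer maintains the Voronoi cells of the discovered points and records which cells are certified. The inner layer is a covering lemma, which greedily builds a fresh cover each time a cell is examined. We apply one greedy rule to the whole domain and count its queries directly, so the cells, covers and certificates all disappear.

The lower bound of [BS26] plants $\lfloor n/2\rfloor$ unknown points and relies on the costs of the resulting searches adding up. We reveal $n-1$ of the points and hide only the last. This leaves one search, and treats odd and even $n$ alike.

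**Earlier ideas used here.** For $b=1$, our algorithm is essentially GreedyPermutNN of Har-Peled, Kumar, Mount and Raichel [HKMR16, Section 3.1], an oracle version of Gonzalez's farthest-first traversal [Gon85]. They analyze it in Euclidean space using narrow cones, and obtain $c_dn$ queries for an unspecified constant $c_d$ [HKMR16, Observation 3.3].

The triangle-inequality step in Lemma 2.2 goes back to Cieslik's work on minimum spanning trees [Cie90] (see [MS06, Lemma 1]), and it also underlies the covering lemma of [BS26]. Charging greedily chosen points to their nearest neighbors appears in the analysis of nearest-neighbor condensation [FM19, Theorem 3]. From [BS26] we keep the distinction between rounds that do and do not find a new point, and the hard domain made of translated kissing configurations.

Our contribution is the batched rule, its analysis through inequality (2) below, and the one-point hard instance. The proofs use no outside results.

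### 1.2 Open Questions

- *Exact complexity.* When $n$ is known, Remark 2.3 leaves an additive gap of $n+1$ queries. What is the exact minimax value?
- *Rounds versus queries.* As $n,\kappa\to\infty$, can one algorithm achieve both $(1+o(1))n$ rounds and $(1+o(1))n\kappa$ queries?

## 2 Query Complexity in Normed Spaces

We prove the first part of Theorem 1.3 in Section 2.1 and the second in Section 2.2. For a finite non-empty set $X$, write $\rho_X(z)=\min_{x\in X}\|z-x\|$.

### 2.1 Upper Bound

The learner stores the set $X\subseteq H$ of answers received and a set $Q$ of points picked as queries. These determine the *remaining region*
$$R(Q,X)=\{z\in K:\ \|z-q\|\ge\rho_X(q)\text{ for all }q\in Q\}.\tag{1}$$
This region is compact and contains $X$, so it has a point farthest from $X$. The learner always picks such a point.

> **Algorithm 1: Farthest-first in batches of $b$**
>
> 1. Query any point of $K$ and let $X$ consist of the answer. Set $Q\gets\emptyset$.
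> 2. While $R(Q,X)\neq X$:
>    - Repeat $b$ times: pick a point of the current $R(Q,X)$ that maximizes $\rho_X$, and add it to $Q$.
>    - Query these $b$ picks in one round, and add the answers to $X$.
> 3. Return $X$.

The analysis uses only the following property of the oracle, which is immediate from $X\subseteq H$.

**Observation 2.1.** *If the answer to $q$ lies in $X$, then $\rho_X(q)=\rho_H(q)$. If this holds for every $q\in Q$, then $R(Q,X)=R(Q,H)$.*

The norm enters through a packing bound, proved in Section 2.1.1.

**Lemma 2.2** (Packing). *Let $Y\subset\mathbb R^d$ be finite and non-empty. If $q_1,\dots,q_m\notin Y$ satisfy $\rho_Y(q_j)\le\rho_Y(q_i)\le\|q_i-q_j\|$ for all $i<j$, then $m\le\kappa|Y|$.*

**Proof of Theorem 1.3(1).** Whenever the loop condition is tested, all of $Q$ has been answered, so $R(Q,X)=R(Q,H)\supseteq H\supseteq X$. Hence the algorithm can stop only with $X=H$.

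Call a round *idle* if it finds no new point. At most $n$ rounds, including the initial one, are not idle. We claim that if $p$ is picked before $q$, both in idle rounds (possibly the same one), then
$$\rho_H(q)\ \le\ \rho_H(p)\ \le\ \|p-q\|.\tag{2}$$
Throughout an idle round, every point of $Q$ has its answer, received or still to come, in $X$. So the picks of idle rounds are made from $R(Q,H)$, which only shrinks as $Q$ grows. In particular, $q$ was available when $p$ was picked, and with $X$ as it stood then,
$$\rho_H(q)\le\rho_X(q)\le\rho_X(p)=\rho_H(p).$$
When $q$ was picked, we had $p\in Q$ and $q\in R(Q,H)$, which gives the second inequality in (2).

Now suppose that a $t$-th idle round occurs. List in order the picks of the first $t-1$ idle rounds, followed by the first pick $z$ of the $t$-th. The loop condition and Observation 2.1 give $\rho_H(z)=\rho_X(z)>0$, so by (2) no listed point lies in $H$. Lemma 2.2 with $Y=H$ yields
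$$(t-1)b+1\le n\kappa,$$
that is, $t\le\lceil n\kappa/b\rceil$. The algorithm therefore stops within $n+\lceil n\kappa/b\rceil$ rounds. $\square$

#### 2.1.1 Proof of Lemma 2.2

Assign each index $i$ to a point of $Y$ nearest to $q_i$. Suppose that $i<j$ are both assigned to $y$, and write $q_i=y+ru$ and $q_j=y+sv$, where $u,v$ are unit vectors and $r\ge s>0$. Then
$$r\le\|ru-sv\|\le(r-s)+s\|u-v\|,$$
so $\|u-v\|\ge1$. By Definition 1.1, each $y\in Y$ receives at most $\kappa$ indices. $\square$

### 2.2 Lower Bound

We surround each of $n-1$ known points with $\kappa$ possible locations for the last point.

**Proof of Theorem 1.3(2).** Let $U$ be a set of $\kappa$ unit vectors at pairwise distance at least $1$, and let $C$ be a set of $n-1$ *centers* at pairwise distance at least $3$. Take
$$K=\{c+u:\ c\in C,\ u\in U\cup\{0\}\}.$$
Different pairs $(c,u)$ give points at distance at least $1$ from each other. In particular $|K\setminus C|=(n-1)\kappa$, and the map $g(c+u)=c$ is well defined on $K$.

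For $x\in K\setminus C$, let $H_x=C\cup\{x\}$, and let the oracle answer $x$ at $x$ and $g(q)$ at every other $q$. This oracle is valid. Each point of $H_x$ is its own answer, and any other $q\in K$ is at distance exactly $1$ from $g(q)$ and at least $1$ from every point of $H_x$.

Consider an algorithm with a budget of $T$ queries. Fix its random bits and run it with answers given by $g$. If $x$ is not queried in this run, then the run on $H_x$ is identical. The output of this run equals $H_x$ for at most one $x$. So, with these bits, the algorithm succeeds on at most $T+1$ of the sets $H_x$. Averaging over the bits gives $\delta(n-1)\kappa\le T+1$. $\square$

**Remark 2.3** (Known $n$). A learner that knows $n$ can run Algorithm 1 with $b=1$ and stop as soon as $|X|=n$. Every idle query is then answered within the set $Y$ of the first $n-1$ points found, so $\rho_Y=\rho_H$ on these queries. By (2) and Lemma 2.2, there are at most $(n-1)\kappa$ of them. The minimax query complexity for known $n$ thus lies between $(n-1)\kappa-1$ and $(n-1)\kappa+n$.
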